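# A Square Root Threshold for Block Resampling of Homogeneous Strong Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis and Romano (1992) proved that block resampling is consistent for the sample mean of a homogeneous strong mixing random field, under conditions that include a positive limiting variance. This paper determines how far their results extend without that condition. The sample is a cube of side $m$ in $\mathbf Z^n$, and the mixing coefficient is theirs, with no restriction on the index sets.

For blocks of side $\ell\to\infty$ with $\ell=o(m)$, the threshold is $\liminf\log\ell/\log m>1/2$. If it is not met, a Gaussian example shows that no nonnegative quadratic block estimate of the variance is ratio consistent for all fields. Even the exact law of a block then fails to determine the variance uniformly over fields with a common mixing bound. If it is met, a 'cross-faded' block bootstrap is consistent, in normalized Wasserstein distance, for every homogeneous strong mixing field with finite positive marginal variance.

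For Gaussian fields with mixing coefficients at most $k^{-\lambda}$, the minimax relative mean squared error in estimating the variance of the sample mean is shown to be of order $N^{-1/2}+N^{-2\lambda/(2\lambda+n)}$, where $N=m^n$.

*AMS subject classifications.* Primary 62M40; secondary 62G09, 62C20.

*Key words and phrases.* Block size, bootstrap, hyperuniformity, minimax rate, random fields, strong mixing.

## 1. Introduction

Let $\{X(\mathbf t),\mathbf t\in\mathbf Z^n\}$ be a real-valued homogeneous strong mixing random field, observed on the cube $\mathbf E_N=\{1,\dots,m\}^n$, where $N=m^n$. A confidence interval for $\mu=EX(\mathbf 0)$ calls for an approximation to the law of
$$S_N=\sum_{\mathbf t\in\mathbf E_N}(X(\mathbf t)-\mu)=N(\bar X_N-\mu),$$
and in particular to its variance $V_N$. What matters for the interval is the *relative* error in $V_N$.

Building on Künsch (1989) and Liu and Singh (1992), Politis and Romano (1992) solved this problem by deleting or resampling blocks of observations. They assumed more than six moments, a polynomial mixing rate, and $V_N/N\to\sigma_\infty^2>0$. Later work improved the estimate of $\sigma^2_\infty$ through flat-top windows (Politis and Romano (1996)), tapered blocks (Paparoditis and Politis (2001)) and dependent multipliers (Shao (2010)). When $\sigma^2_\infty>0$, consistency allows the block side $\ell$ to grow arbitrarily slowly.

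Positivity of $\sigma_\infty^2$ does not follow from mixing. It fails, for instance, when the fluctuations arise from exchanges of a conserved quantity between nearby sites. Fields with $\sigma_\infty^2=0$ are called hyperuniform (Torquato and Stillinger (2003)). Lahiri and Robinson (2016) showed for linear fields that the boundary of the sample can then dominate $V_N$. For time series, McElroy and Politis (2013) handle a vanishing $\sigma^2_\infty$ by studentization with a large bandwidth. Bertail, Politis and Romano (1999) handle an unknown rate of convergence by estimating it.

The purpose of this paper is to find what block methods can achieve, and at what cost, when nothing is assumed about $\sigma^2_\infty$. There are three results.

(a) *A lower bound on the block size.* Unless $\ell\ge m^{1/2+\epsilon}$ eventually, for some $\epsilon>0$, there is a strong mixing Gaussian field that defeats every nonnegative quadratic block estimate which is valid for white noise. The construction also gives fields with a common mixing bound and identical block laws whose variances $V_N$ have an unbounded ratio.

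(b) *A bootstrap that attains the bound.* If $m^{1/2+\epsilon}\le\ell=o(m)$, one resampling scheme estimates the law of $S_N$ consistently for every homogeneous strong mixing field with $0<Var\,X(\mathbf 0)<\infty$. It needs no higher moment, no mixing rate and no knowledge of the rate of convergence. The limit law need not be normal.

(c) *The best possible accuracy.* Even over 1-dependent Gaussian fields, no estimate of $V_N$ has worst-case relative error of smaller order than $N^{-1/4}$. This order is attained uniformly over Gaussian fields with mixing coefficients at most $k^{-n/2}$.

For $n=1$, the lower bound in (c) is the known one for a Brownian motion observed with noise (Gloter and Jacod (2001)). In that model, kernel estimates with bandwidth of order $\sqrt m$ attain it (Barndorff-Nielsen et al. (2008)). The new point in (c) is that a product of such models is least favorable, in every dimension, among all Gaussian fields with the stated mixing rate.

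## 2. Some definitions and assumptions

Distances in $\mathbf Z^n$ are taken in the sup norm. Let $\alpha_X(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events determined by $X$ on two arbitrary sets at distance at least $k$. Let $\rho_X(k)$ be the corresponding supremum of correlations between square integrable variables. Limits are taken as $m\to\infty$.

**Assumptions:**

$(A_0)$ $X$ is homogeneous (strictly stationary), $\alpha_X(k)\to0$, and $0<Var\,X(\mathbf 0)<\infty$.

$(A_1)$ The integer block side $\ell=\ell(m)$ satisfies $\ell\to\infty$ and $\ell/m\to0$.

$(A_2)$ $\liminf\log\ell/\log m>1/2$.

Integrals over $(-\pi,\pi]^n$ are with respect to the uniform probability measure, and $|w-x|$ denotes distance on the circle. For finitely supported $a$, write
$$X(a)=\sum a(\mathbf t)(X(\mathbf t)-\mu),\qquad \hat a(\mathbf w)=\sum a(\mathbf t)e^{i\mathbf t\cdot\mathbf w},\qquad \|a\|^2=\sum|a(\mathbf t)|^2.$$
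Let $D_m(w)=\sum_{t=1}^me^{itw}$, and let $\nabla$ be the difference operator. The Wasserstein distance of order two is denoted by $\mathcal W$. It is complete, and convergence in $\mathcal W$ means weak convergence together with convergence of second moments.

Two results of Bradley will be used. Both hold under $A_0$.

(F1) $\alpha_X(k)\le\rho_X(k)\le2\pi\alpha_X(k)$ (Bradley (1993)).

(F2) The autocovariance is $R(\mathbf u)=\int e^{i\mathbf u\cdot\mathbf w}f(\mathbf w)$ for a continuous spectral density $f$, and $S_N/\sqrt N\to N(0,f(\mathbf 0))$ in $\mathcal W$ (Bradley (1992); if $f(\mathbf 0)=0$, the convergence is just Fejér's theorem).

An *envelope* is a nonincreasing sequence $r(k)\in[0,1]$ tending to zero. Let $\mathcal P(r)$ be the class of fields satisfying $A_0$ and $\rho_X\le r$. By (F1), every field satisfying $A_0$ belongs to some $\mathcal P(r)$. Call $\gamma$ *admissible* if $1<\gamma<2$, or if $\gamma=2$ and $\sum_ir(2^i)<\infty$.

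Let $\nu$ be the largest size of a set $J\subset\{1,\dots,n\}$ such that $f$ is not identically zero on $\{\mathbf w:w_j=0,\ j\in J\}$. Thus $\nu=n$ exactly when $\sigma^2_\infty=f(\mathbf 0)>0$.

For an integer $k\geq1$, put $\Lambda(t)=(1-|t|/k)_+$ and define the lag window
$$\tau_k(u)=\frac1k\sum_{l=-2}^2(\Lambda*\Lambda)(u+lk).$$
It is even and vanishes for $|u|\ge4k$. Also $|\nabla^i\tau_k|\le Ck^{-i}$ for $i=0,1,2$. Set
$$V_{N,k}=\sum_{\mathbf u}R(\mathbf u)\prod_j(m-|u_j|)_+\,\tau_k(u_j).$$
The next lemma takes the place of a lower bound on $f(\mathbf 0)$.

**Lemma 1** *Let $X\in\mathcal P(r)$ and let $\gamma$ be admissible. There are $C$ and $m_0$, depending only on $n,r,\gamma$, such that for $m\ge m_0$:*

*(a) $f(\mathbf w)\le CV_N\prod_j(m^{-1}+|w_j|^\gamma)$;*

*(b) $|V_{N,k}/V_N-1|\le Cr(k)$ whenever $k^\gamma\ge m$;*

*(c) $f(\mathbf w)\le CR(\mathbf 0)\sum_{|J|=\nu}\prod_{j\notin J}|w_j|^\gamma$.*

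We also need to know what the bootstrap has to imitate. The proof of the following auxiliary result shows that $S_N$ is carried by the $\nu$-dimensional faces of the cube.

**Lemma 2** *Under $A_0$, $m^{-\nu/2}S_N$ converges in $\mathcal W$ to a law with positive variance. This law is normal if $\nu\ge1$.*

## 3. Block resampling without a positive limiting variance

**3.1 The jackknife and other block estimates.** A *block estimate of side $\ell$* is a statistic
$$\hat V=\sum_{\mathbf s,\mathbf t\in\mathbf E_N}Q(\mathbf s,\mathbf t)(X(\mathbf s)-\bar X_N)(X(\mathbf t)-\bar X_N),\tag{1}$$
where $Q$ is a nonrandom nonnegative definite matrix that vanishes at pairs of sites at distance $\ell$ or more. This covers the block jackknife with any overlap or taper, and dependent multiplier variances of range less than $\ell$. The estimate is *ratio consistent* if $\hat V/V_N\to1$ in probability.

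**Theorem 1** *Suppose $A_1$ holds and $A_2$ fails. There are an envelope $r$ and centered Gaussian fields $X,X^{(m)}\in\mathcal P(r)$ such that the following hold along a subsequence of $m$.*

*(a) $X$ and $X^{(m)}$ have the same law on every cube of side $\ell$, but $V_N(X^{(m)})/V_N(X)\to\infty$.*

*(b) If a block estimate of side $\ell$ is ratio consistent for i.i.d. $N(0,1)$ observations, then $\hat V/V_N\to\infty$ in probability under $X$.*

In the field $X$, sites exchange mass over all distances. In $X^{(m)}$, the longest exchanges are replaced by independent noise. The difference cannot be seen inside a block, yet it dominates the variance of the whole sum. Under $A_2$ there is no such example.

**Theorem 2** *Assume $A_1$ and $A_2$, and fix an envelope $r$. Then $V_N(X)/V_N(X')\to1$, uniformly over pairs $X,X'\in\mathcal P(r)$ having the same law on a cube of side $\ell$.*

**3.2 The 'cross-faded' bootstrap.** Ordinary blocks create too many sharp boundaries, while fully tapered blocks create none. The remedy is to keep sharp edges exactly where the sample has them.

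Let $q=\lceil2m/\ell\rceil$ and $h=m/q$. Let $\chi(x)=\cos(\pi x/2)1\{|x|\le1\}$, the sine window familiar from overlap-add methods in signal processing. For $\mathbf u\in\{0,\dots,q\}^n$, put
$$\chi_{\mathbf u}(\mathbf t)=\prod_j\chi_{u_j}(t_j),\qquad\chi_u(t)=\chi\Big(\frac{t-1/2}h-u\Big)1\{1\le t\le m\}.$$
Each $\chi_{\mathbf u}$ is supported in a cube of side $\ell$, and $\sum_{\mathbf u}\chi_{\mathbf u}^2=1$ on $\mathbf E_N$.

Draw independent shifts $I_{\mathbf u}$, each uniform among the integer shifts that keep the support of $\chi_{\mathbf u}$ inside $\mathbf E_N$. Stars will denote operations conditional on the data. Define
$$X^*(\mathbf t)=\bar X_N+\sum_{\mathbf u:\,\chi_{\mathbf u}(\mathbf t)\neq0}\chi_{\mathbf u}(\mathbf t)\{X(\mathbf t+I_{\mathbf u})-E^*X(\mathbf t+I_{\mathbf u})\},$$
and $S_N^*=\sum_{\mathbf t\in\mathbf E_N}(X^*(\mathbf t)-\bar X_N)$. An associated block estimate of side $\ell$ is
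$$\tilde V=\sum_{\mathbf u}E^*\Big\{\sum_{\mathbf t}\chi_{\mathbf u}(\mathbf t)(X(\mathbf t+I_{\mathbf u})-\bar X_N)\Big\}^2.$$

**Theorem 3** *(a) Under $A_0$, $A_1$ and $A_2$,*
$$V_N^{-1/2}\,\mathcal W\big(\mathcal L^*(S^*_N),\mathcal L(S_N)\big)\xrightarrow{P}0,\tag{2}$$
*and both $Var^*S_N^*$ and $\tilde V$ are ratio consistent. If in addition $V_N\to\infty$, then*
$$\sup_x|P^*\{S_N^*\le x\}-P\{S_N\le x\}|\xrightarrow{P}0.\tag{3}$$

*(b) If $A_1$ holds and $A_2$ fails, then $Var^*S_N^*/V_N\to\infty$ in probability for the field $X$ and the subsequence of Theorem 1.*

Theorems 1–3 combine as follows.

**Corollary 1** *Under $A_1$, the following are equivalent:*

*(i) $A_2$ holds;*

*(ii) for every envelope, block laws determine $V_N$ in the sense of Theorem 2;*

*(iii) some block estimate of side $\ell$ is ratio consistent for every field satisfying $A_0$;*

*(iv) relation (2) holds for every field satisfying $A_0$.*

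**3.3 The best attainable accuracy.** We now allow arbitrary estimates based on the whole sample. For $\lambda>0$, let $\mathcal G_\lambda$ be the class of Gaussian fields that satisfy $A_0$ and have $\alpha_X(k)\le k^{-\lambda}$ for all $k\ge1$. The mean and the scale are unrestricted.

**Theorem 4** *There are positive constants $c,C$, depending only on $n$ and $\lambda$, such that for large $m$*
$$c\,\epsilon_N\le\inf_{\hat V}\sup_{X\in\mathcal G_\lambda}E\Big(\frac{\hat V}{V_N}-1\Big)^2\le C\epsilon_N,\qquad\epsilon_N=N^{-1/2}+N^{-2\lambda/(2\lambda+n)}.$$
*The same bounds hold for estimating the law of $S_N$ under squared Kolmogorov distance. For both losses, the lower bound $cN^{-1/2}$ already holds over Gaussian fields with $\alpha_X(2)=0$.*

Faster mixing therefore stops improving the rate at $\lambda=n/2$.

## 4. Some remarks and examples

**4.1 The ordinary jackknife.** Every value of $\nu$ occurs: take $X=\mu+\nabla_1\cdots\nabla_{n-\nu}\,\xi$, with $\xi$ i.i.d. and centered. For $\nu=0$, $S_N$ is a signed sum of $2^n$ values of $\xi$, and need not be asymptotically normal.

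Let $\hat V_J(\ell)$ be $N$ times the jackknife estimate of Politis and Romano with fully overlapping blocks. It is $(m/\ell)^n$ times the average squared centered block sum. Under $A_0$ and $A_1$,
$$\hat V_J(\ell)/V_N=(m/\ell)^{n-\nu}(1+o_P(1)),\tag{4}$$
as shown in Section 5. So $\sigma^2_\infty>0$ is necessary for that estimate to be ratio consistent.

**4.2 The scope of the threshold.** By (4), $\hat V_J(\ell)/\hat V_J(2\ell)\to2^{n-\nu}$ in probability. One can therefore estimate $\nu$ by rounding and then rescale, in the spirit of Bertail, Politis and Romano (1999). This nonlinear estimate is ratio consistent for each fixed field, even with small blocks, so Theorem 1(b) does not extend to all statistics. Theorem 1(a) shows that no functional of the block law can be correct uniformly over $\mathcal P(r)$.

If $\sum_i\alpha_X(2^i)<\infty$, the proof of Theorem 3(a) applies with $\gamma=2$. Assumption $A_2$ can then be weakened to $\ell/\sqrt m\to\infty$.

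**4.3 Why Theorem 4 restricts the distribution.** Let $X=\nabla_1\cdots\nabla_n\xi$, with i.i.d. symmetric signs $\xi$. Obtain $X'$ by adding independent Bernoulli$(1/N)$ variables. The two values of $V_N$ are $2^n$ and $2^n+1-1/N$. For $N\ge2$, the law of the second sample dominates $(1-1/N)^N\ge1/4$ times that of the first. Hence uniform ratio consistency is impossible over uniformly bounded 1-dependent fields.

**4.4 Blocks of blocks.** A fixed function of a moving window of fixed size is again a homogeneous strong mixing field. Theorem 3 thus applies to the general linear statistic of Politis and Romano with fixed $\mathbf M$ and $\mathbf L$, provided its summands fill a cube and have finite positive variance. Growing $\mathbf M$, as in spectral estimation, is not treated here.

## 5. Technical proofs

For continuous $g\ge0$ on the $n$-torus, let $\langle a,c\rangle_g=\int\hat a\,\overline{\hat c}\,g$. Write $g\in\mathcal C_n(r)$ if
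$$|\langle a,c\rangle_g|\le r(k)\|a\|_g\|c\|_g$$
for all $k$ and all finitely supported complex $a,c$ whose supports are at distance at least $k$.

The spectral density of a field in $\mathcal P(r)$ belongs to $\mathcal C_n(r)$. To see this, rotate $a$ to make the inner product real, and treat real and imaginary parts by Cauchy–Schwarz. The class is invariant under translations of $g$. Moreover, the one-dimensional sections of $g\in\mathcal C_n(r)$ belong to $\mathcal C_1(r)$. For the section at $\mathbf w'$, multiply one-dimensional weights by $e^{-i\mathbf t'\cdot\mathbf w'}1\{\mathbf t'\in[1,M]^{n-1}\}$ and apply Fejér's theorem.

Let $g_k$ be obtained from $g$ by multiplying its Fourier coefficients by $\prod_j\tau_k(u_j)$. The next proof uses random index sets, a device also found in Bradley (1992).

**Lemma 3** *If $g\in\mathcal C_n(r)$, then*
$$|g(\mathbf x)-g_k(\mathbf x)|\le C_nr(k)\sup_{\mathbf w}\frac{g(\mathbf w)}{\prod_j(1+k^2|w_j-x_j|^2)}.$$

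PROOF. By translation take $\mathbf x=\mathbf 0$, and call the supremum $\Psi$. Put $\Lambda_{\mathbf i}(\mathbf t)=\prod_j\Lambda(t_j-ki_j)$ for $\mathbf i\in\Pi=\{1,\dots,M\}^n$, and let $M\to\infty$.

The sum of all the $\Lambda_{\mathbf i}$ differs from the indicator of a cube of side $Mk$ by $o(M^{n/2})$ in norm. Hence $(Mk)^{-n}\sum_{\mathbf i,\mathbf i'}\langle\Lambda_{\mathbf i},\Lambda_{\mathbf i'}\rangle_g\to g(\mathbf 0)$. By the definition of $\tau_k$, the pairs at distance at most 2 contribute $g_k(\mathbf 0)$ to this limit.

Let $A$ contain each point of $\mathbf Z^n$ independently with probability $1/2$. Let $a$ be the sum of the $\Lambda_{\mathbf i}$ over $A\cap\Pi$. Let $c$ be their sum over the points of $\Pi$ at distance at least 3 from $A$. Then $E\langle a,c\rangle_g$ is $2^{-1-5^n}$ times the sum over the remaining pairs.

The supports of $a$ and $c$ are at distance at least $k$. Their mixed differences in any set $J$ of coordinates are bounded by $Ck^{-|J|}$. By Parseval's identity,
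$$\|a\|_g^2\le\Psi\int|\hat a|^2\prod_j(1+k^2w_j^2)\le C\Psi(Mk)^n,$$
and likewise for $c$. Thus $|\langle a,c\rangle_g|\le Cr(k)\Psi(Mk)^n$, which proves the lemma. □

**Lemma 4** *If $g\in\mathcal C_1(r)$ and $\gamma$ is admissible, then $g(w)\le C\{g(x)+|w-x|^\gamma\int g\}$, where $C$ depends only on $r$ and $\gamma$.*

PROOF. Take $x=0$. Lemma 3 gives $\sup g\le8k\int g+Cr(k)\sup g$. Fixing a large $k$, we obtain $\sup g\le C\int g$.

Put $r_i=r(2^i)$ and $\Phi_i=\sup_wg(w)/(4^{-i}+w^2)$, so that $\Phi_{i+1}\le4\Phi_i$. By Lemma 3,
$$|g(w)-g_{2^i}(w)|\le Cr_i\Phi_i(4^{-i}+w^2).\tag{5}$$
The same bound holds for $d_i=g_{2^{i+1}}-g_{2^i}$. Write $\Delta d(w)=d(w)+d(-w)-2d(0)$. We claim that
$$|\Delta d_i(w)|\le Cr_i\Phi_iw^2.\tag{6}$$

Let $k=2^i$. For $|w|\ge1/k$, (6) is immediate. Otherwise, consider the trigonometric polynomial $d_i|D_k/k|^2$. It has degree at most $9k$ and is bounded by $Cr_i\Phi_ik^{-2}$. The factor $|D_k/k|^2$ is at most 1 everywhere and at least $1/2$ on $|w|\le1/k$. Bernstein's inequality and the quotient rule give $|d_i''|\le Cr_i\Phi_i$ on that interval, proving (6).

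Since $g(-w)\ge0$, we have $g(w)\le2g(0)+\Delta g(w)$. Decompose $g=g_1+\sum_{i<j}d_i+(g-g_{2^j})$. Using (5), (6) and $|\Delta g_1(w)|\le Cw^2\int g$, we get
$$\Phi_j\le2\cdot4^jg(0)+C\int g+C\sum_{i<j}r_i\Phi_i.\tag{7}$$
For $j\ge1$, the term $r_j\Phi_j$ has been bounded by $4r_{j-1}\Phi_{j-1}$. For $j=0$, (7) follows from the bound on $\sup g$.

Let $U_j$ solve (7) with equality. Then $\Phi_j\le U_j$ and $U_{j+1}=(1+Cr_j)U_j+6\cdot4^jg(0)$. Admissibility gives $\prod_{i\le l<j}(1+Cr_l)\le C'2^{(2-\gamma)(j-i)}$. Therefore
$$\Phi_j\le C\Big\{4^jg(0)+2^{(2-\gamma)j}\int g\Big\}.$$
Choosing $2^{-j}$ comparable to $|w|$ completes the proof. □

PROOF OF LEMMA 1. For $g\in\mathcal C_1(r)$, let $L(g)=\int|D_m|^2g$. If $r(m)\le1/2$, then
$$4L(g)\ge\int|1-e^{imw}|^2g\ge2(1-r(m))\int g\ge\int g.$$
Since $|D_m(w)|\le\pi/|w|$ and $\gamma>1$, we also have
$$\int|D_m|^2=m,\qquad\int|D_m|^2|w|^\gamma\le C.\tag{8}$$
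Integrating $g(0)\le C\{g(x)+|x|^\gamma\int g\}$ against $|D_m(x)|^2$ gives $mg(0)\le CL(g)$. A second use of Lemma 4 yields
$$g(w)\le CL(g)(m^{-1}+|w|^\gamma).$$
Apply this to the sections of $f$, one coordinate after another. Since $V_N=\int f\prod_j|D_m(w_j)|^2$, part (a) follows.

For (b), note that $|w|^\gamma\le2|x|^\gamma+2|w-x|^\gamma$ and $y^\gamma/(1+k^2y^2)\le k^{-\gamma}\le1/m$. Lemma 3 and part (a) then give
$$|f(\mathbf x)-f_k(\mathbf x)|\le Cr(k)V_N\prod_j(m^{-1}+|x_j|^\gamma).$$
Integrate against $\prod_j|D_m(x_j)|^2$ and use (8).

For (c), apply Lemma 4 with $x=0$ in each coordinate. This gives
$$f(\mathbf w)\le C\sum_J\prod_{j\notin J}|w_j|^\gamma\int f(\mathbf 0_J,\cdot).$$
Each integral is at most $CR(\mathbf 0)$, because $\sup g\le C\int g$ for every section. Terms with $|J|>\nu$ vanish. If $|J|<\nu$, the product is at most a constant times that of a superset of size $\nu$. □

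PROOF OF LEMMA 2. Fix an admissible $\gamma$. In this proof and that of Theorem 3, constants may depend on $X$ and $\gamma$. For one-dimensional weights, put $[a]^2=\int|\hat a|^2|w|^\gamma$. Lemma 1(c) gives
$$Var\,X(a_1\otimes\cdots\otimes a_n)\le C\sum_{|J|=\nu}\ \prod_{j\in J}\|a_j\|^2\prod_{j\notin J}[a_j]^2.\tag{9}$$

Call $a$ a *bump of scale $s$* if it is supported on $O(s)$ points, $|a|\le C$, and $|\nabla a|\le C/s$ on all of $\mathbf Z$. By Hölder's inequality, a bump satisfies
$$[a]^2\le C\|a\|^{2-\gamma}\|\nabla a\|^\gamma\le Cs^{1-\gamma}.$$

For real $s\ge1$, let $e_s(t)=\chi((t-1/2)/s)1\{t\ge1\}$ and $\bar e_s(t)=e_s(m+1-t)$. If $s\le s'\le2s$, then $e_{s'}-e_s$ is a bump of scale $s$. Also $1_{[1,m]}-e_{m/2}-\bar e_{m/2}$ is a bump of scale $m$. Fix an integer $p$, and put $c_p=1_{[1,m]}-e_p-\bar e_p$. Summing over dyadic scales gives, for $s\ge p$ and $m\ge2p$,
$$[e_s]\le C,\qquad[e_s-e_p]^2\le Cp^{1-\gamma},\qquad[c_p]^2\le Cp^{1-\gamma}.\tag{10}$$

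A face $F$ of the cube is specified by a set $K$ of free coordinates and a choice of end in each other coordinate. Let $a_F$ be the product weight with factor $c_p$ in the free coordinates, and $e_p$ or $\bar e_p$ in the others. Then $S_N=\sum_FX(a_F)$.

Apply (9) to a face with $|K|\ne\nu$. A term with $J\not\subset K$ is $O(m^{\nu-1})$ for fixed $p$. A term with $J\subsetneq K$ is at most $Cp^{1-\gamma}m^\nu$. Hence
$$\limsup_m\,m^{-\nu}\,Var\Big\{S_N-\sum_{F:\,|K|=\nu}X(a_F)\Big\}\le Cp^{1-\gamma}.\tag{11}$$

For a face with $|K|=\nu$, let $Y_F$ be the field obtained by filtering $X-\mu$ with $e_p$, or its reflection, in each coordinate outside $K$. It is homogeneous, strong mixing and square integrable, and it does not depend on $m$. Up to translation, $X(a_F)$ is a weighted sum of $Y_F$ over $\mathbf Z^K$. If $\nu\geq1$, the restriction of $Y_F$ to $\mathbf Z^K$ has a continuous spectral density, whose value at the origin is
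$$\sigma_F^2=\int f(\mathbf 0_K,\mathbf w)\prod_{j\notin K}|\hat e_p(w_j)|^2.$$
If $\nu=0$, the same formula gives $Var\,Y_F(\mathbf 0)$.

When $\nu\ge1$, replace $c_p$ by the indicator of $[\sqrt m,m-\sqrt m]$. This changes $X(a_F)$ by $o(m^{\nu/2})$ in $L^2$, since the spectral density is bounded. For every $\nu$, the weights of distinct $\nu$-dimensional faces now have supports whose distance tends to infinity. The face sums are therefore asymptotically independent and uncorrelated.

By (F2), $m^{-\nu/2}\sum_{|K|=\nu}X(a_F)$ converges in $\mathcal W$ to a sum $Z_p$ of independent variables, one for each face. These are $N(0,\sigma_F^2)$ if $\nu\ge1$, and copies of $Y_F(\mathbf 0)$ if $\nu=0$. By (11), the laws of $Z_p$ form a Cauchy sequence, and their limit $Z$ is also the limit of $m^{-\nu/2}S_N$. It is normal when $\nu\geq1$.

Finally, on $t\ge2$ the sequence $\nabla e_p$ has supremum and total variation $O(1/p)$. Summation by parts gives $|\hat e_p(w)|\to|1-e^{iw}|^{-1}\ge1/2$ for $w\ne0$. Fatou's lemma and the definition of $\nu$ show that $Var\,Z>0$. □

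PROOF OF THEOREM 1. *The construction.* Put $x=\max(\ell,\lceil\sqrt m\rceil)$. Since $A_2$ fails, $\log x/\log m\to1/2$ along a subsequence $m_i$. Thin it so that the corresponding $x_i$ increase and the positive numbers
$$\theta_i=\frac{\log(x_i^2m_i^{-1}\log m_i)}{\log x_i}$$
decrease to zero. Let $\theta(v)=\theta_i$ on $(x_{i-1},x_i]$, with $x_0=1$, and set $H(u)=\exp\int_1^u\theta(v)\,dv/v$. Then $H$ is slowly varying, and $m_iH(x_i)/x_i^2\ge\log m_i$.

For integers $u,y\ge1$, define
$$\beta(u)=H(u)/u^3,\qquad T(y)=\sum_{u>y}\beta(u),\qquad G(y)=\sum_{u\le y}u^2\beta(u).$$
Karamata's theorem on sums of regularly varying sequences gives
$$T(y)\sim\frac{H(y)}{2y^2},\qquad\sum_{u>y}\sqrt u\,\beta(u)=O(H(y)y^{-3/2}),\qquad H(y)=o(G(y)).\tag{12}$$
In particular, $mT(x)\to\infty$ along the subsequence.

With independent standard normal $\xi_u(t)$, set
$$Y(t)=\sum_{u\ge1}\sqrt{\beta(u)}\,\{\xi_u(t)-\xi_u(t-u)\},\qquad t\in\mathbf Z.$$
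Define $Y^{(x)}$ in the same way, except that for $u>x$ the variable $\xi_u(t-u)$ is replaced by a new independent standard normal $\xi'_u(t)$. Both sequences have variance $2\sum\beta(u)$. At lag $u\geq1$, $Y$ has covariance $-\beta(u)$, and $Y^{(x)}$ has covariance $-\beta(u)1\{u\le x\}$.

Let $X$ and $X^{(m)}$ consist of independent copies of $Y$ and $Y^{(x)}$, respectively, on the lines parallel to the first axis. Their laws agree on cubes of side $\ell$. Moreover,
$$V_N(X)\le2m^{n-1}\sum_uu\beta(u)\le Cm^{n-1},\qquad Var\,X^{(m)}(a)\ge2T(x)\|a\|^2.\tag{13}$$
This proves (a), once a common envelope is found.

*The envelope.* For Gaussian families, maximal correlation equals maximal correlation between linear combinations (Kolmogorov and Rozanov (1960)). By Cauchy–Schwarz over the independent lines, it suffices to treat $Y$ and $Y^{(x)}$.

Let $a,c$ be nonzero real weights on $\mathbf Z$ whose finite supports are at distance at least $k$. Put
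$$\mathcal E(a)=\sum_{s<t}\beta(t-s)(|a(s)|-|a(t)|)^2.$$
The covariances above show that both $Var\,Y(a)$ and $Var\,Y^{(x)}(a)$ are at least $\mathcal E(a)$.

We bound $\mathcal E(a)$ below by the ground state method for Hardy inequalities (cf. Frank and Seiringer (2008)). Let $\delta(s)$ be the distance from $s$ to the support of $c$, and let $\phi=\sqrt\delta$. Interpret $a^2/\phi$ as zero off the support of $a$. The arithmetic-geometric mean inequality gives
$$(|a(s)|-|a(t)|)^2\ge(\phi(s)-\phi(t))\Big(\frac{a(s)^2}{\phi(s)}-\frac{a(t)^2}{\phi(t)}\Big).$$
Summing, we obtain
$$\mathcal E(a)\ge\sum_s\frac{a(s)^2}{\phi(s)}\sum_{u\ge1}\beta(u)\{2\phi(s)-\phi(s+u)-\phi(s-u)\}.$$

With $\delta=\delta(s)$, we have $\phi(s+u)+\phi(s-u)\le\sqrt{\delta+u}+\sqrt{|\delta-u|}$. This is at most $2\sqrt\delta-u^2/(4\delta^{3/2})$ for $u\le\delta$, and at most $3\sqrt u$ for $u>\delta$. By (12), for all large $k$,
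$$\mathcal E(a)\ge\sum_sa(s)^2\frac{G(\delta(s))}{8\delta(s)^2}.$$
Consequently,
$$\sum_s\sum_{t:\,c(t)\ne0}\beta(|s-t|)a(s)^2\le2\sum_sa(s)^2T(\delta(s)-1)\le r_0(k)\mathcal E(a),$$
where $r_0(k)=16\sup_{y\ge k}y^2T(y-1)/G(y)$. By (12), $r_0(k)\to0$. The same inequality holds with $a$ and $c$ exchanged.

For either sequence, the covariance of the two linear combinations is thus bounded in absolute value by
$$\sum_{s,t}\beta(|s-t|)|a(s)c(t)|\le r_0(k)\sqrt{\mathcal E(a)\mathcal E(c)}.$$
So we may take $r=\min(1,r_0)$ for large $k$, and $r=1$ for the remaining $k$.

*Part (b).* For white noise, $E\hat V\le\mathrm{tr}\,Q$. Ratio consistency and Fatou's lemma therefore give $\liminf\mathrm{tr}\,Q/N\ge1$. Since $Q$ is nonnegative definite and banded, $\mathbf 1'Q\mathbf 1\le(2\ell)^n\mathrm{tr}\,Q$.

The covariances of $X$ and $X^{(m)}$ agree wherever $Q\ne0$. Hence (13) gives $E(X'QX)\ge2T(x)\,\mathrm{tr}\,Q$. Since $X'QX\le2\hat V+2\bar X_N^2\mathbf 1'Q\mathbf 1$, it follows that under $X$
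$$\frac{E\hat V}{V_N}\ge\frac{\mathrm{tr}\,Q}N\Big\{\frac{NT(x)}{V_N}-\Big(\frac{2\ell}m\Big)^n\Big\}\to\infty.$$

A nonnegative quadratic form $U$ in centered Gaussian variables, with $EU=1$, can be written as $\sum\kappa_i\xi_i^2$ with $\kappa_i\geq0$ and $\sum\kappa_i=1$. Hence
$$P(U\le\epsilon)\le e\,Ee^{-U/\epsilon}=e\prod_i(1+2\kappa_i/\epsilon)^{-1/2}\le2\sqrt\epsilon.\tag{14}$$
Applying this to $U=\hat V/E\hat V$ completes the proof. □

PROOF OF THEOREM 2. Take $k=\lfloor\ell/4\rfloor$. By $A_2$, there is $\gamma\in(1,2)$ with $k^\gamma\ge m$ for large $m$. The two fields have the same $V_{N,k}$, so the result follows from Lemma 1(b). □

PROOF OF THEOREM 3. Let $B_{\mathbf u}=X(\chi_{\mathbf u}(\cdot-I_{\mathbf u}))$. Then $S_N^*=\sum_{\mathbf u}(B_{\mathbf u}-E^*B_{\mathbf u})$, with conditionally independent terms.

*Averaging over shifts.* Let $\zeta(\mathbf i)$ be the shift by $\mathbf i$ of a square integrable function of $X$ on a cube of side $\ell$. Each $I_{\mathbf u}$ ranges over a rectangle with sides at least $m-\ell$. Separating the pairs of shifts at distance less than $2\ell$ from the others gives
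$$Var\{E^*\zeta(I_{\mathbf u})\}\le\eta_mVar\,\zeta(\mathbf 0),\qquad\eta_m=C(\ell/m)^n+\rho_X(\ell)\to0.\tag{15}$$
By truncation,
$$E|E^*\zeta(I_{\mathbf u})-E\zeta(\mathbf 0)|\to0,\tag{16}$$
uniformly in $\mathbf u$ and over any uniformly integrable family of functions $\zeta$ of this local form.

*Part (b).* By (15), (13) and the equality of block laws,
$$E\,Var^*S_N^*\ge(1-\eta_m)\sum_{\mathbf u}Var\,X(\chi_{\mathbf u})\ge2(1-\eta_m)T(x)N.$$
Divide by $V_N\le Cm^{n-1}$ and apply (14).

*Part (a): reduction to faces.* By $A_2$, choose $\gamma\in(1,2)$ with $mh^{-\gamma}\to0$. Each $\mathbf u$ determines a face, whose free coordinates are $K(\mathbf u)=\{j:0<u_j<q\}$. For $0<u<q$, $\chi_u$ is a bump of scale $h$, while $\chi_0=e_h$ and $\chi_q=\bar e_h$.

Sum the bound (9) for $Var\,X(\chi_{\mathbf u})$ over all $\mathbf u$ with $K(\mathbf u)=K$. In the term indexed by $J$, coordinate $j$ contributes the following factor.

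| | $j\in J$ | $j\notin J$ |
|---|---|---|
| $j\in K$ | $O(qh)=O(m)$ | $O(qh^{1-\gamma})=o(1)$ |
| $j\notin K$ | $O(h)=o(m)$ | $O(1)$ |

The term is thus $O(m^\nu)$ if $J=K$, and $o(m^\nu)$ otherwise.

Fix $p$, and discard all $\mathbf u$ with $|K(\mathbf u)|\ne\nu$. In the remaining weights, replace $e_h,\bar e_h$ by $e_p,\bar e_p$, keeping the same shifts. Call the new weights $\chi'_{\mathbf u}$, and the resulting conditionally centered sum $S^*_{N,p}$.

For any weight $a$, we have $E\,Var^*X(a(\cdot-I_{\mathbf u}))\le Var\,X(a)$. Make the replacements one coordinate at a time. Conditional independence, the table and (10) give
$$\limsup_m\,m^{-\nu}E\,E^*(S_N^*-S^*_{N,p})^2\le Cp^{1-\gamma}.\tag{17}$$

*Part (a): the limit for fixed $p$.* With $Z_p$ as in the proof of Lemma 2, we claim that
$$\mathcal W\big(\mathcal L^*(m^{-\nu/2}S^*_{N,p}),\mathcal L(Z_p)\big)\xrightarrow{P}0.\tag{18}$$

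If $\nu=0$, there are $2^n$ terms. Before centering, each is drawn from the empirical distribution of a fixed field $Y_F$. Applying (16) to bounded continuous functions of $Y_F$ and to $Y_F^2$ proves (18).

If $\nu\ge1$, put $U_{\mathbf u}=h^{-\nu/2}X(\chi'_{\mathbf u})$. This is a weighted sum of $Y_F$ over a translate of $\mathbf Z^K$. Uniformly in $0<u<q$, the kernel $|\hat\chi_u|^2/h$ has mass tending to one and second moment $O(h^{-2})$. Continuity of the spectral density gives $EU_{\mathbf u}^2\to\sigma_F^2$, uniformly over the indices $\mathbf u$ of the face $F$.

The variables $U_{\mathbf u}^2$ are also uniformly integrable. Indeed, approximate the weight on $\mathbf Z^K$ by a step function on cubes of side $\lfloor\epsilon h\rfloor$. This changes $U_{\mathbf u}$ by $O(\epsilon)$ in $L^2$. The number of cubes is bounded in terms of $\epsilon$, and the squared normalized cube sums are uniformly integrable by (F2).

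Let $U^*_{\mathbf u}$ be $U_{\mathbf u}$ shifted by $I_{\mathbf u}$. Then
$$m^{-\nu/2}S^*_{N,p}=q^{-\nu/2}\sum_{\mathbf u}(U^*_{\mathbf u}-E^*U^*_{\mathbf u}),$$
with $(q-1)^\nu$ terms for each face. By (15) and (16), the conditional variance tends in $L^1$ to $\sum_F\sigma_F^2$. The conditional Lindeberg sums have expectations tending to zero, by uniform integrability and $q\to\infty$. Lindeberg's theorem, applied along almost surely convergent subsequences, proves (18).

*Part (a): conclusion.* Combine (17), (18) and Lemma 2, and let $p\to\infty$. This proves (2), and hence $Var^*S_N^*/V_N\to1$ in probability. If $V_N\to\infty$, then $\nu\ge1$ and the common limit is normal, so (3) follows.

Finally, let $\tilde V_\mu=\sum_{\mathbf u}E^*B_{\mathbf u}^2$. By (15) and the table,
$$E|\tilde V_\mu-Var^*S_N^*|\le\eta_m\sum_{\mathbf u}Var\,X(\chi_{\mathbf u})=o(V_N).$$
The triangle and Cauchy–Schwarz inequalities give
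$$(\tilde V^{1/2}-\tilde V_\mu^{1/2})^2\le(\bar X_N-\mu)^2\ell^nN.$$
The right side has expectation $V_N(\ell/m)^n=o(V_N)$. Thus $\tilde V$ is ratio consistent. □

PROOF OF (4). By Lemma 2, $V_N\sim cm^\nu$ with $c>0$, and the squared block sums of $X-\mu$, divided by $\ell^\nu$, are uniformly integrable. By the argument for (16), the average squared block sum is $c\ell^\nu(1+o_P(1))$. Centering at $\bar X_N$ changes each block sum by $O_P(\ell^nm^{\nu/2-n})=o_P(\ell^{\nu/2})$. □

PROOF OF THEOREM 4. *Lower bounds.* Consider two centered Gaussian samples with covariance matrices $\Sigma_1\succeq\Sigma_0\succ0$. Let $\kappa_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. The Kullback–Leibler divergence is
$$\tfrac12\sum\{\kappa_i-\log(1+\kappa_i)\}\le\tfrac14\sum\kappa_i^2.$$
If $\sum\kappa_i^2\le1$, Pinsker's inequality bounds the total variation distance by $1/2$. Suppose also that the ratio of the two values of $V_N$ lies in $[1+c\delta,2]$. Then the two laws of $S_N$ are at Kolmogorov distance at least $c'\delta$. Le Cam's two-point argument bounds both risks below by a constant times $\delta^2$.

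First take $\delta=N^{-1/4}$ and the spectral densities
$$f^{(0)}(\mathbf w)=\prod_j\big(|1-e^{iw_j}|^2+m^{-1}\big),\qquad f^{(1)}=f^{(0)}+\delta/N.$$
Both fields have $\alpha_X(2)=0$, and their values of $V_N$ are $3^n$ and $3^n+\delta$. Here $\Sigma_0=\Gamma^{\otimes n}$, where $\Gamma$ is the $m\times m$ tridiagonal matrix with diagonal $2+1/m$ and adjacent entries $-1$. The eigenvalues of $\Gamma$ are
$$4\sin^2\frac{\pi i}{2(m+1)}+\frac1m\ \ge\ \frac{i^2}{m^2}+\frac1m,\qquad1\le i\le m.$$
Therefore
$$\sum\kappa_i^2\le\delta^2\Big\{\sum_{i\ge1}(1+i^2/m)^{-2}\Big\}^n\le\delta^2m^{n/2}=1.$$
This gives the bound $cN^{-1/2}$.

The second pair is the usual local perturbation of a spectrum (cf. Samarov (1977)). Take $k=\lceil m^{n/(2\lambda+n)}\rceil$, $\delta=k^{-\lambda}$, and
$$f^{(0)}=1,\qquad f^{(1)}=1+\delta\psi,\qquad\psi(\mathbf w)=\prod_j|D_k(w_j)/k|^2.$$
Since $0\le\psi\le1$, linear combinations of the second field with disjoint supports have correlation at most $\delta$. Its covariances vanish at distances $k$ and beyond. It therefore belongs to $\mathcal G_\lambda$.

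Also $\sum\kappa_i^2\le\delta^2N\int\psi^2\le\delta^2Nk^{-n}\le1$. The Fourier coefficients of $\psi$ are nonnegative and sum to one. So the variance ratio lies in $[1+2^{-n}\delta,1+\delta]$ once $k\le m/2$. This gives the bound $cN^{-2\lambda/(2\lambda+n)}$.

*The estimate.* Let $k=\lceil\max(\sqrt m,\,m^{n/(2\lambda+n)})\rceil$, so that $k=o(m)$. Let $\omega_0(y)$ be proportional to $\chi(2(y-m)/m)^2$, with sum one over $y\in\mathbf Z$. Put $\omega(y)=\omega_0(y)+\omega_0(y+1)$. Then $\omega$ sums to one over the even integers and over the odd integers, and $|\nabla^i\omega|\le Cm^{-1-i}$ for $i=0,1,2$. Define
$$\varphi(u)=(m-|u|)\tau_k(u),\qquad Q_1(s,t)=\varphi(s-t)\,\omega(s+t).$$
For large $m$, $Q_1$ is supported in $\{1,\dots,m\}^2$. Let $\hat V$ be given by formula (1) with $Q=Q_1^{\otimes n}$, which need not be nonnegative definite.

We may assume $\mu=0$. By (F1), Lemma 1 applies uniformly on $\mathcal G_\lambda$, with $\gamma=2$ and $r(k)=\min(1,2\pi k^{-\lambda})$.

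*Bias.* The normalization of $\omega$ gives $E(X'QX)=V_{N,k}$. By Lemma 1(b), this differs from $V_N$ by at most $Ck^{-\lambda}V_N$.

*Variance.* By Lemma 1(a), the covariance matrix of the sample satisfies $\Sigma\preceq\Sigma_+=CV_N\Gamma^{\otimes n}$. Both $Q\Sigma Q$ and $Q\Sigma_+Q$ are nonnegative definite, so
$$Var(X'QX)=2\,\mathrm{tr}(Q\Sigma Q\Sigma)\le2\,\mathrm{tr}(Q\Sigma_+Q\Sigma_+)=CV_N^2\{\mathrm{tr}(Q_1\Gamma Q_1\Gamma)\}^n.$$
Writing $\Gamma=\nabla'\nabla+I/m$, we have, in Frobenius norms,
$$\mathrm{tr}(Q_1\Gamma Q_1\Gamma)=\|\nabla_s\nabla_tQ_1\|^2+\frac2m\|\nabla_sQ_1\|^2+\frac1{m^2}\|Q_1\|^2.$$

Each of these arrays has $O(mk)$ nonzero entries, with $|Q_1|\le C$ and $|\nabla_sQ_1|\le C/k$. For $u=s-t$ and $y=s+t$,
$$\nabla_s\nabla_tQ_1(s,t)=\varphi(u)\nabla^2\omega(y)-\omega(y-1)\nabla^2\varphi(u+1).$$
This is $O(k^{-2})$ for $u\ne0$, and $O(k^{-2}+m^{-1})$ for $u=0$. Since $k^2\ge m$,
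$$\mathrm{tr}(Q_1\Gamma Q_1\Gamma)\le C\Big(\frac m{k^3}+\frac1m+\frac1k+\frac km\Big)\le\frac{Ck}m.$$
Hence $Var(X'QX)\le CV_N^2k^n/N$.

*Centering.* Let $v(s)=\sum_tQ_1(s,t)=\sum_u\varphi(u)\omega(2s-u)$. Then $|v|\le Ck$ and $|\nabla v|\le Ck/m$. Thus $v'\Gamma v\le Ck^2$, and $Var\,X(v^{\otimes n})\le CV_Nk^{2n}$. Now
$$\hat V-X'QX=-2\bar X_NX(v^{\otimes n})+\bar X_N^2\Big(\sum_sv(s)\Big)^n.$$
Since $Var\,\bar X_N=V_N/N^2$ and the variables are Gaussian, both terms have $L^2$ norm at most $CV_Nk^n/N$.

Altogether, $E(\hat V/V_N-1)^2\le C(k^{-2\lambda}+k^n/N)\le C\epsilon_N$. To estimate the law of $S_N$, use $N(0,\max(\hat V,0))$. Its Kolmogorov distance from $N(0,V_N)$ is at most $C|\hat V/V_N-1|$. □

## References

[1] Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A. and Shephard, N. (2008), Designing realized kernels to measure the ex post variation of equity prices in the presence of noise, *Econometrica*, 76, 1481–1536.

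[2] Bertail, P., Politis, D.N. and Romano, J.P. (1999), On subsampling estimators with unknown rate of convergence, *J. Amer. Statist. Assoc.*, 94, 569–579.

[3] Bradley, R.C. (1992), On the spectral density and asymptotic normality of weakly dependent random fields, *J. Theor. Prob.*, 5, 355–373.

[4] Bradley, R.C. (1993), Equivalent mixing conditions for random fields, *Ann. Prob.*, 21, 1921–1926.

[5] Frank, R.L. and Seiringer, R. (2008), Non-linear ground state representations and sharp Hardy inequalities, *J. Funct. Anal.*, 255, 3407–3430.

[6] Gloter, A. and Jacod, J. (2001), Diffusions with measurement errors. I. Local asymptotic normality, *ESAIM Probab. Statist.*, 5, 225–242.

[7] Kolmogorov, A.N. and Rozanov, Yu.A. (1960), On strong mixing conditions for stationary Gaussian processes, *Theory Probab. Appl.*, 5, 204–208.

[8] Künsch, H.R. (1989), The jackknife and the bootstrap for general stationary observations, *Ann. Statist.*, 17, 1217–1241.

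[9] Lahiri, S.N. and Robinson, P.M. (2016), Central limit theorems for long range dependent spatial linear processes, *Bernoulli*, 22, 345–375.

[10] Liu, R.Y. and Singh, K. (1992), Moving blocks jackknife and bootstrap capture weak dependence, in *Exploring the Limits of Bootstrap* (R. LePage and L. Billard, eds.), Wiley, 225–248.

[11] McElroy, T. and Politis, D.N. (2013), Distribution theory for the studentized mean for long, short, and negative memory time series, *J. Econometrics*, 177, 60–74.

[12] Paparoditis, E. and Politis, D.N. (2001), Tapered block bootstrap, *Biometrika*, 88, 1105–1119.

[13] Politis, D.N. and Romano, J.P. (1992), Nonparametric resampling for homogeneous strong mixing random fields, Technical Report 92-26, Department of Statistics, Purdue University; published in *J. Multivariate Anal.*, 47 (1993), 301–328.

[14] Politis, D.N. and Romano, J.P. (1996), On flat-top kernel spectral density estimators for homogeneous random fields, *J. Statist. Plann. Inference*, 51, 41–53.

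[15] Samarov, A.M. (1977), Lower bound for the risk of spectral density estimates, *Problems Inform. Transmission*, 13.

[16] Shao, X. (2010), The dependent wild bootstrap, *J. Amer. Statist. Assoc.*, 105, 218–235.

[17] Torquato, S. and Stillinger, F.H. (2003), Local density fluctuations, hyperuniformity, and order metrics, *Phys. Rev. E*, 68, 041113.
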